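# Layer-Adaptive Trajectory Regularization in Federated Learning: A Sharp Divergence Threshold for Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with projected trajectory regularization (FedPTR) pulls each client toward a forecast of the next global model, computed from an auxiliary dataset. Its convergence theorem uses a constant proximal weight, but its experiments divide the weight of each layer by that layer's distance from the forecast. We determine how far the guarantee extends to this layer-adaptive rule when local problems are solved exactly. For smooth convex clients that are bounded below, $J\ge2$ layers and a perfect auxiliary dataset, convergence is guaranteed if and only if the uniform lower bound on the cosine between local and global gradients is at least $\sqrt{1-1/J}$. Below this value, for every regularization strength, there is an instance with a common minimizer on which the loss tends to infinity. For $N$ clients that are $B$-dissimilar, the transition occurs at $B^2-1=\Theta(1/(NJ))$. For sufficiently small $B$ and one projection step, we also determine, up to absolute constants, the error floor caused by imperfect auxiliary data. This floor does not vanish with the projection step size.

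## 1 Introduction

Federated learning (McMahan et al., 2017) trains one model on data held by many clients. When the clients' data differ, their local models drift apart. FedProx (T. Li et al., 2020) limits the drift by a quadratic penalty centered at the current global model. FedPTR (T. Chen et al., 2023) moves the center to a forecast of the next global model. The forecast comes from gradient steps of size $\eta$ on a synthetic dataset, which is fitted by trajectory matching (Cazenavette et al., 2022). For smooth, $B$-dissimilar clients and auxiliary gradient error $\sigma_d$, its authors state a bound of $O(1/T)+O(\eta^2\sigma_d^2)$ on the smallest squared gradient norm in $T$ rounds.

That theorem concerns a constant weight $\lambda$. By default, the experiments use a different rule, in which layer $j$ has weight
$$\lambda_j=\lambda/\|w_{[j]}-z_{[j]}\|, \tag{1}$$
where $w$ is the local model and $z$ is the forecast. The choice matters: in their most heterogeneous CIFAR10 setting, it raises accuracy from 62.10% to 69.04%. The natural improvement of the theorem would therefore be to cover rule (1). We show that this is possible only under a restriction on heterogeneity that tightens with depth.

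Our contributions, for exactly solved local problems and $\eta$ at most the inverse smoothness constant, are the following.

- **Divergence.** For $J\ge2$ layers, $N\ge2$ clients and any $B^2>1+\frac{2}{N(J-1)}$, we construct smooth convex clients on which the loss tends to infinity although $\sigma_d=0$. The cosine between local and global gradients can be kept above any prescribed $\rho<\sqrt{1-1/J}$.
- **A matching guarantee.** For smooth convex clients with cosine at least $\sqrt{1-1/J}$ and $\sigma_d=0$, the $O(1/T)$ rate holds for every $\lambda>0$. The cosine threshold is thus exact, and the threshold for $B^2-1$ is determined within a factor of four.
- **A tight error floor.** For convex $L$-smooth clients with $J\ge 2$, $B^2\le1+\frac1{(N-1)J}$ and one projection step, the worst-case floor of the squared gradient norm is $\Theta(\min\{\sigma_d^2,\ J\lambda^2+\sqrt J\lambda\eta L\sigma_d\})$.

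## 2 Related Work

**Quadratic Proximal Terms.** T. Li et al. (2020) analyze FedProx under $B$-dissimilarity, and X.-T. Yuan and Li (2022) give guarantees without it. Pathak and Wainwright (2020) show that its fixed points need not be stationary. M. Wang (2026) gives a sharp trade-off between this bias and conditioning, for local updates described by one fixed filter shared by all clients. Such bias comes from disagreement at the optimum. In our divergent instances all clients share a minimizer, and the effective weights depend on the client.

**Unsquared Penalties.** Rule (1) produces the group lasso penalty (M. Yuan and Lin, 2006). Unsquared consensus penalties appear in robust and personalized learning (L. Li et al., 2019; Kundu et al., 2022; Duan and Wang, 2023), where the local and shared models optimize one joint objective. It is well known that such a penalty stops all motion once gradients are small; see the dry friction methods of Adly and Attouch (2020). Our floor examples use this effect. We know of no earlier convergence analysis of rule (1).

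**Failures of Adaptivity.** The closest negative results concern adaptive step sizes. Reddi et al. (2018) show that Adam can fail on convex problems. X. Chen et al. (2020) and J. Wang et al. (2021) show that client-specific adaptive step sizes can make federated methods non-convergent or biased. Iterated nearest-point maps have also long been known to behave differently outside Hilbert space (Stiles, 1965). Here we find the exact amount of gradient agreement that prevents failure.

## 3 Proposed Construction

**Preliminaries on FedPTR.** Client $i\in[N]$ has loss $f_i$, and the objective is $f=\frac1N\sum_i f_i$. A model has $J$ layers $w_{[1]},\dots,w_{[J]}$. We write $\|\cdot\|$ for the Euclidean norm, $\nabla_j$ for the gradient in layer $j$, and $\|v\|_\Sigma=\sum_j\|v_{[j]}\|$.

**The Layer-Adaptive Local Problem.** Substituting (1) into $\sum_j\frac{\lambda_j}{2}\|w_{[j]}-z_{[j]}\|^2$ gives $\frac\lambda2\|w-z\|_\Sigma$. If $\lambda_j$ is instead recomputed at each local step but not differentiated, the resulting force is the gradient of $\lambda\|w-z\|_\Sigma$. The two readings differ by a factor of two in $\lambda$, and we use the second. As in the original analysis, we omit the warm-up rounds and describe the auxiliary losses $\tilde f_i^t$ only through their gradient error.

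> **Algorithm 1: Layer-adaptive FedPTR**
>
> **Input:** $w^0$, $\lambda>0$, $\eta>0$, $K\ge1$. For $t=0,1,\dots$:
>
> 1. Client $i$ obtains $z_i^t$ from $w^t$ by $K$ gradient steps of size $\eta$ on $\tilde f_i^t$.
> 2. Client $i$ returns any $p_i^t\in\arg\min_p\ f_i(p)+\lambda\|p-z_i^t\|_\Sigma$.
> 3. The server sets $w^{t+1}=\frac1N\sum_i p_i^t$.

The server-side variant, FedPTR-S, is the case of a shared auxiliary loss. Every minimizer $p$ in step 2, with center $z$, satisfies
$$\|\nabla_j f_i(p)\|\le\lambda,\qquad \lambda\,(z-p)_{[j]}=\|(z-p)_{[j]}\|\,\nabla_j f_i(p)\qquad\text{for all } j. \tag{2}$$
For convex $f_i$ these conditions are also sufficient. In particular, a layer with $\|\nabla_j f_i(p)\|<\lambda$ has not moved.

### 3.1 The Divergent Instance

**The Losses.** Take $\lambda=1$ and $n=J-1$. The first layer is $(x,y)\in\mathbb R^2$, and the other layers are scalars $u_1,\dots,u_n$. Let $h$ be the Huber function, with $h(0)=0$ and $h'(s)=\max\{-1,\min\{s,1\}\}$. For small $\varepsilon$ and large $G$ and $X$, define
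$$b=\sum_j u_j,\qquad H=Gy-2b,$$
$$F_i=\phi_i(x)+b-\varepsilon y+\max_{\pi\in[0,1]}\Big\{\pi H+(1-\pi)\varepsilon h(x)-\frac{\pi^2}{2}\Big\}. \tag{3}$$
Here $\phi_1(x)=(1+2\varepsilon)h(x-X)$, $\phi_2(x)=(1+2\varepsilon)h(x+X)$, and $\phi_i=(\phi_1+\phi_2)/2$ for $i\ge3$. Appendix A modifies these functions away from the iterates so that they have a common minimizer.

**Why the Loss Grows.** The maximum in (3) joins a gentle slope ($\pi=0$) to a steep wall ($\pi=1$). Clients 1 and 2 pull $x$ in opposite directions and stop at the foot of the wall. The foot is curved, so the average of the returned models lies on the wall. There the derivative in each $u_j$ is $-1$, and the projection steps increase $u_j$. At the foot, that derivative is just below $1$, which is too small for any client to undo the increase.

**Why the Clients Look Alike.** On the gentle slope, the gradients share $J-1$ components of size one. They differ from their mean in a single component, of size about one. The angle to the mean therefore has tangent about $1/\sqrt{J-1}$.

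## 4 Theoretical Analysis

We use the following assumptions, each required at every $w$.

**Assumption 4.1.** Each $f_i$ is convex, bounded below, and has an $L$-Lipschitz gradient.

**Assumption 4.2.** $\frac1N\sum_i\|\nabla f_i(w)\|^2\le B^2\|\nabla f(w)\|^2$.

**Assumption 4.3.** $\|\nabla\tilde f_i^t(w)-\nabla f(w)\|\le\sigma_d$ for all $i$ and $t$.

These are the three assumptions of T. Chen et al. (2023), with convexity and lower boundedness added. The exact threshold is expressed through a fourth.

**Assumption 4.4.** $\langle\nabla f_i(w),\nabla f(w)\rangle\ge\rho\,\|\nabla f_i(w)\|\,\|\nabla f(w)\|$ for all $i$.

This is a uniform version of the gradient cosine similarity that they estimate in their experiments. Our main result is the following lower bound.

**Theorem 4.5 (Divergence).** *Fix $J,N\ge2$, $K\ge1$ and $L,\lambda,\Gamma>0$, and let*
$$\rho<\sqrt{1-1/J},\qquad B^2>1+\frac{2}{N(J-1)}.$$
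*There are losses on $\mathbb R^{J+1}$ that have a common minimizer and satisfy Assumptions 4.1, 4.2 and 4.4, and a nonempty open set $U$, with the following property. For every $\eta\in(0,1/L]$ and $w^0\in U$, Algorithm 1 with $\tilde f_i^t=f$ satisfies, for all $t$,*
$$\|\nabla f(w^t)\|\ge\Gamma\lambda,\qquad f(w^t)-\min f\ge\tfrac14\,\eta K(J-1)\lambda^2\,t.$$
*The same holds if each client returns any point within distance $\eta\lambda/2$ of an exact minimizer.*

Appendix A contains the proof. The instance is scaled to $\lambda$, so no choice of $\lambda$ from $L,B,N,J$ and $T$ avoids the failure. In particular, every $B>1$ permits divergence with two layers and enough clients. The next result shows that the condition on $\rho$ is best possible. Write $\Delta=f(w^0)-\inf f$.

**Theorem 4.6 (Convergence).** *Under Assumptions 4.1, 4.3 and 4.4 with $\rho\ge\sqrt{1-1/J}$, for every $\lambda>0$ and $\eta\le1/L$,*
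$$\frac1T\sum_{t<T}\|\nabla f(w^t)\|^2\le\frac{2\Delta}{\eta T}+K\sigma_d^2.$$
*Assumption 4.2 with $(N-1)(B^2-1)\le1/J$ implies the required condition on $\rho$.*

The proof is in Appendix B. Together, the two theorems locate the transition.

**Corollary 4.7.** *Fix $J,N\ge2$, $K\ge1$, $\lambda>0$, $\eta\le1/L$ and $\sigma_d=0$. Call a class of instances safe if $\min_{t<T}\|\nabla f(w^t)\|\to0$ for every run of Algorithm 1 on it.*

1. *The class given by Assumptions 4.1 and 4.4 is safe if and only if $\rho\ge\sqrt{1-1/J}$.*
2. *The supremum $B_*$ of those $B$ for which Assumptions 4.1 and 4.2 give a safe class satisfies*
$$\frac1{(N-1)J}\le B_*^2-1\le\frac2{N(J-1)}.$$

**Remark 4.8.** The two bounds in part 2 differ by a factor less than four. For two clients they are $1/J$ and $1/(J-1)$. Part 1 also says how finely a model may be split for normalization: given $\rho\in[0,1)$, the guarantee allows $\lfloor1/(1-\rho^2)\rfloor$ blocks and no more.

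We next consider imperfect auxiliary data in the safe regime.

**Theorem 4.9 (Tight error floor).** *Let $J,N\ge2$, $K=1$, $\eta\le1/L$ and $(N-1)(B^2-1)\le1/J$. Put*
$$\Phi=\min\{\sigma_d^2,\ J\lambda^2+\sqrt J\,\lambda\eta L\sigma_d\}.$$
*Under Assumptions 4.1–4.3,*
$$\frac1T\sum_{t<T}\|\nabla f(w^t)\|^2\le\frac{4\Delta}{\eta T}+32\,\Phi.$$
*Conversely, there are identical clients, auxiliary losses (possibly client-specific) and a starting point that satisfy these assumptions and give $\|\nabla f(w^t)\|^2\ge\Phi/18$ for all $t$.*

The proof is in Appendix C. With a constant weight, the original analysis removes the auxiliary error by taking $\eta=\Theta(1/\sqrt T)$. Under rule (1), a floor of order $\min\{\sigma_d^2,J\lambda^2\}$ remains for every $\eta\le 1/L$, even without heterogeneity.

## 5 Worked Examples

This section gives a small explicit instance and then examines the roles of layers and convexity. The proofs are in Appendix D.

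### 5.1 Least Squares with Four Data Points

Take two layers of dimension two and four clients $f_i(w)=\frac12\langle a_i,w\rangle^2$, where
$$a_{1,2}=\tfrac15(\pm4,-3\mid0,4),\qquad a_{3,4}=\tfrac15(0,4\mid\pm4,-3).$$
The $a_i$ are linearly independent, so $f$ is strongly convex with minimizer $0$. Hence Assumption 4.2 holds for some finite $B$, and Assumption 4.1 holds with $L=41/25$. Let $v=(0,1\mid0,1)$.

**Proposition 5.1.** *Start Algorithm 1 at $w^0=sv$ with $s>0$.*

1. *If $\tilde f_i^t=f$, $\eta K\le1$ and $\lambda\le s/16$, then $\|w^t\|\ge1.02^t\|w^0\|$.*
2. *For each $\sigma_d\le\|\nabla f(w^0)\|$, there is one auxiliary loss satisfying Assumption 4.3 for which $\|\nabla f(w^t)\|\ge\sigma_d$ for all $t$, under every schedule of $\lambda>0$, $\eta\le1/L$ and $K$.*

Thus divergence can be exponential. On this instance, even tuning in hindsight cannot bring the gradient norm below the error of the auxiliary dataset.

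### 5.2 Ablation Study

**Removing the Layers.** Normalizing the whole model at once restores convergence on both of our divergent instances.

**Proposition 5.2.** *Let $J=1$, $\sigma_d=0$ and $\eta\le1/L$. Suppose Assumptions 4.1 and 4.2 hold, with any $B$, and $f$ has a minimizer $w^*$. Then*
$$\frac1T\sum_{t<T}\|\nabla f(w^t)\|^2\le \frac{L\|w^0-w^*\|^2}{\eta T}.$$

**Removing Convexity.** When step 2 returns global minimizers, neither Theorem 4.6 nor Proposition 5.2 extends to nonconvex losses.

**Proposition 5.3.** *Let $J=1$, $N=2$, $B>1$ and $L,\lambda>0$. There are bounded $L$-smooth losses on $\mathbb R$ that satisfy Assumption 4.2 and Assumption 4.4 with $\rho=1$, for which Algorithm 1 with $\tilde f_i^t=f$ has a nonstationary fixed point for all $K$ and $\eta\le1/L$.*

## 6 Conclusion

For smooth convex clients with exact local solutions and perfect auxiliary data, the $O(1/T)$ guarantee of FedPTR extends to its layer-adaptive rule with $J\ge2$ layers exactly when the gradient cosine bound is at least $\sqrt{1-1/J}$. Imperfect auxiliary data adds a floor that smaller projection steps cannot remove.

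These are worst-case results, and they contradict neither the constant-weight theorem nor the reported experiments. They do not cover a single local epoch of SGD, weights frozen at the start of each round, or the particular datasets that trajectory matching produces. The exact constant in $B_*$ remains open.

## A Proof of Theorem 4.5

**Lemma A.1 (Scaling).** *Consider $L_0$-smooth losses $f_i$, run with $\lambda_0$, $\eta_0$ and $\tilde f_i^t=f$. Given $L,\lambda>0$, put $\kappa=\lambda/\lambda_0$ and $c=\kappa L_0/L$. The losses $\kappa c\,f_i(\cdot/c)$ are $L$-smooth and have the same $B$ and $\rho$. Their runs with $\lambda$ and $\eta=\eta_0L_0/L$ are the original runs multiplied by $c$.*

*Proof.* Under $w\mapsto cw$, gradients are multiplied by $\kappa$ and local objectives by $\kappa c$. Also $\kappa\eta=c\eta_0$, so the projection steps correspond. ∎

By the lemma, it suffices to prove the theorem for $\lambda=1$ and one value $L=L_0$ of our choice. The identity $\kappa\eta=c\eta_0$ converts the growth rate and the error tolerance to the stated ones.

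**Step 1: The losses.** Let $\varepsilon\in(0,1/4]$, to be fixed in Step 2, and set
$$G=\max\{2/\varepsilon,\ \Gamma+1\},\qquad X=2+\frac{N(K+3)}{2\varepsilon},\qquad M=\frac X\varepsilon .$$
Let $r(s)=\max_{\pi\in[0,1]}(\pi s-\pi^2/2)$. This function is convex, nonnegative and nondecreasing, with $r'(s)=\max\{0,\min\{s,1\}\}$. It satisfies $r(s)\ge s-\frac12$, with equality for $s\ge1$. We also use $\max\{0,|s|-\frac12\}\le h(s)\le|s|$.

The functions $F_i$ in (3) are convex. With $\pi=r'(H-\varepsilon h(x))$,
$$\nabla F_i=\big(\phi_i'(x)+(1-\pi)\varepsilon h'(x),\ \ \pi G-\varepsilon,\ \ (1-2\pi)\mathbf 1\big). \tag{4}$$
Choosing the value $\varepsilon/G$ in the maximum in (3) gives
$$F_i\ge(1-2\varepsilon/G)\,b-\tfrac12. \tag{5}$$
Let $F$ be the mean of the $F_i$. Then $|F_i-F|\le(1+2\varepsilon)X\le2X$.

To create a minimizer, define
$$S_i=\max_{\theta\in[0,1]}\Big\{(1-\theta)F_i+\theta(1-\varepsilon)F-\frac{M\theta^2}2\Big\},\qquad f_i=r(S_i+A+2X+1),$$
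where $A=(M+2X)/\varepsilon$. The maximizer is $\theta_i=r'\big((F-F_i-\varepsilon F)/M\big)$, and
$$\nabla S_i=(1-\theta_i)\nabla F_i+\theta_i(1-\varepsilon)\nabla F,\qquad|\theta_i-\theta_l|\le4\varepsilon. \tag{6}$$

Each $f_i$ is convex and nonnegative. Its gradient is built from sums and products of bounded Lipschitz functions, so it is Lipschitz. Let $L_0\ge\max\{G^2+4n,\ N\}$ be a common Lipschitz constant. Three facts follow from the definitions.

- **(a)** Where $F<-A$, every $\theta_i$ equals $1$, so all the $f_i$ coincide. They vanish when $F$ is sufficiently negative, which happens for $x=H=0$ and $b\to-\infty$. Hence they have a common minimizer and $\min f=0$.
- **(b)** Where $F\ge-A$, we have $S_i\ge F_i\ge-A-2X$, so $\nabla f_i=\nabla S_i$.
- **(c)** Everywhere $f_i\ge F_i+A+2X+\frac12$. Equality holds when $b>b_0:=1+4X/\varepsilon$, because (5) then gives $F\ge(b-1)/2>2X/\varepsilon$ and thus $\theta_i=0$.

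**Step 2: Heterogeneity.** In region (a), Assumptions 4.2 and 4.4 are trivial, so consider region (b). All coordinates of (4) except the first form a vector $\nu$ that does not depend on $i$. By Cauchy–Schwarz,
$$G-2\varepsilon=2(\pi G-\varepsilon)+G(1-2\pi)\le\|\nu\|\sqrt{4+G^2/n}.$$
Hence $1/\|\nu\|\le1/\sqrt n+O(\varepsilon)$. Here and below, $O(\varepsilon)$ is uniform in $w$.

By symmetry assume $x\ge0$. Then $h'(x+X)=1$, and we put $s=h'(x-X)\in[-1,1]$. Divide all gradients by $\|\nu\|$, and write them in the orthonormal basis formed by the $x$-direction and $\nu/\|\nu\|$. By (4) and (6), they are within $O(\varepsilon)$ of the vectors
$$(1-\theta)g_i+\theta\bar g,\qquad i\in[N], \tag{7}$$
for some $\theta\in[0,1]$ and $\tau\in[0,1/\sqrt n]$, where
$$g_1=(\tau s,1),\qquad g_2=(\tau,1),\qquad g_i=\bar g=\big(\tau(1+s)/2,\ 1\big)\quad(i\ge3).$$

The vectors (7) have mean $\bar g$. The angles from $g_1$ and $g_2$ to $\bar g$ are acute, with tangents
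$$\frac{\tau(1-s)}{2+\tau^2s(1+s)}\qquad\text{and}\qquad\frac{\tau(1-s)}{2+\tau^2(1+s)}.$$
Both are at most $\tau$; for the first this follows from $(1+s)(1+\tau^2s)\ge0$. So both cosines are at least $\sqrt{n/(n+1)}=\sqrt{1-1/J}$. Moreover,
$$\frac1N\sum_i\|g_i-\bar g\|^2=\frac{\tau^2(1-s)^2}{2N}\le\frac{2}{Nn}\|\bar g\|^2.$$
Moving each $g_i$ toward $\bar g$, as in (7), preserves both bounds.

The tuples (7) form a compact family that does not depend on $\varepsilon$, and all their vectors have second coordinate $1$. The cosines and the dissimilarity ratio are therefore uniformly continuous near this family. Since the conditions on $\rho$ and $B$ are strict, Assumptions 4.2 and 4.4 hold for small enough $\varepsilon$. Fix such an $\varepsilon$.

**Step 3: The projection.** Let $\eta\le1/L_0$ and
$$U=\{|x|<2,\ H>K+2,\ b>b_0\}.$$
Wherever $|x|<2$, $H\ge2$ and $b>b_0$, we have $\pi=1$ and $\phi_1'+\phi_2'=0$. By (c),
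$$\nabla f=(0,\ G-\varepsilon,\ -\mathbf 1). \tag{8}$$
A gradient step from such a point keeps $x$, raises $b$ by $\eta n$, and lowers $H$ by $\eta(G(G-\varepsilon)+2n)\le1$. Thus for $w\in U$ the forecast $z$ satisfies
$$|x(z)|<2,\qquad H(z)>2,\qquad b(z)=b(w)+\eta Kn.$$

**Step 4: The local problems.** First consider $F_i+\|\cdot-z\|_\Sigma$. By (5) and $|b(p)-b(z)|\le\|p-z\|_\Sigma$, this function is coercive. Let $p$ be any minimizer, and apply (2) and (4) at $p$.

For $i=1$, the bound $|\partial_xF_1|\le1$ gives $(1+2\varepsilon)|h'(x(p)-X)|\le1+\varepsilon$, so $|x(p)-X|<1$. Likewise $|x(p)+X|<1$ for $i=2$. For $i\ge3$ we have $x\,\partial_xF_i\ge0$. Then (2) gives $x(p)\big(x(z)-x(p)\big)\ge0$, so $|x(p)|\le|x(z)|<2$.

We claim that $0<\pi(p)<1$ for every client. The bound $|\pi G-\varepsilon|\le1$ gives $\pi<1$. Suppose $\pi=0$, which means $H(p)\le\varepsilon h(x(p))$. Then $\partial_yF_i=-\varepsilon$ and $\partial_{u_j}F_i=1$, so (2) gives
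$$y(p)-y(z)\ge\varepsilon|x(p)-x(z)|,\qquad b(p)\le b(z).$$
It follows that
$$H(p)\ge H(z)+G\varepsilon|x(p)-x(z)|>\varepsilon|x(p)|\ge\varepsilon h(x(p)),$$
which is a contradiction.

The claim gives $|1-2\pi|<1$, so no $u_j$ moves. Therefore
$$b(p)=b(z)>b_0,\qquad H(p)>\varepsilon h(x(p))\ge0. \tag{9}$$
By (c), the actual local objective is at least $F_i+\|\cdot-z\|_\Sigma$ plus a constant, with equality at every minimizer of the latter. So the two problems have the same minimizers.

**Step 5: Aggregation.** Let $\bar p$ be the mean of any exact minimizers. Step 4 gives
$$|x(\bar p)|<2-\frac2N,\qquad H(\bar p)>\frac{2\varepsilon(X-3/2)}N\ge K+3,\qquad b(\bar p)=b(w)+\eta Kn.$$
The next iterate is within distance $\eta/2$ of $\bar p$. By the choice of $L_0$, this error changes $x$ by at most $1/(2N)$, $H$ by at most $1/2$, and $b$ by at most $\eta n/2$. So the next iterate lies in $U$, and $b$ has increased by at least $\eta Kn/2$.

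By induction, all iterates lie in $U$. Equation (8) gives $\|\nabla f(w^t)\|\ge\Gamma$. Finally, (c) and (5) give
$$f(w^t)\ge\frac{b(w^t)-1}2\ge\frac{\eta Knt}4.\qquad∎$$

## B Proof of Theorem 4.6

**Lemma B.1.** *Suppose Assumption 4.2 holds with $(N-1)(B^2-1)\le\delta^2\le1$. Then $\|\nabla f_i-\nabla f\|\le\delta\|\nabla f\|$ for all $i$, and Assumption 4.4 holds with $\rho=\sqrt{1-\delta^2}$.*

*Proof.* The case $N=1$ is trivial. Otherwise write $g=\nabla f(w)$ and $g_i=\nabla f_i(w)$. The vectors $g_l-g$ sum to zero, so Cauchy–Schwarz gives
$$\frac N{N-1}\|g_i-g\|^2\le\sum_l\|g_l-g\|^2\le N(B^2-1)\|g\|^2.$$
This is the first claim. Expanding it gives
$$2\langle g_i,g\rangle\ge\|g_i\|^2+(1-\delta^2)\|g\|^2\ge2\sqrt{1-\delta^2}\,\|g_i\|\|g\|.\qquad∎$$

**Lemma B.2.** *Under Assumption 4.4 with $\rho\ge\sqrt{1-1/J}$, every solution $p$ of a local problem with center $z$ satisfies $\langle\nabla f(p),z-p\rangle\ge0$.*

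*Proof.* We may assume $p\ne z$ and $\nabla f(p)\ne0$. By (2),
$$0<\|\nabla f_i(p)\|\le\lambda\sqrt J,\qquad\langle\nabla f_i(p),z-p\rangle=\lambda\|z-p\|_\Sigma\ge\lambda\|z-p\|.$$
So the angle between $z-p$ and $\nabla f_i(p)$ is at most $\arccos(1/\sqrt J)$. The angle between $\nabla f_i(p)$ and $\nabla f(p)$ is at most $\arcsin(1/\sqrt J)$. These two bounds add up to a right angle, and the triangle inequality for angles finishes the proof. ∎

*Proof of Theorem 4.6.* Convexity and Lemma B.2 give
$$f(w^{t+1})\le\frac1N\sum_if(p_i^t)\le\frac1N\sum_if(z_i^t).$$
We now use the standard estimate for a biased gradient step (see Ajalloeian and Stich, 2020). For $\eta\le1/L$ and any vector $\tilde g$, smoothness gives
$$f(w-\eta\tilde g)\le f(w)-\frac\eta2\|\nabla f(w)\|^2+\frac\eta2\|\tilde g-\nabla f(w)\|^2.$$
Apply this to the $K$ projection steps and keep only the first negative term:
$$f(w^{t+1})\le f(w^t)-\frac\eta2\|\nabla f(w^t)\|^2+\frac{\eta K}2\sigma_d^2.$$
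Summing over $t$ proves the bound. The last assertion of the theorem is Lemma B.1 with $\delta=1/\sqrt J$. ∎

## C Proof of Theorem 4.9

Write $\Lambda=\lambda\sqrt J$ and $\sigma=\sigma_d$.

**Upper bound.** Fix a round and a client, with global model $w$, center $z$ and solution $p$. Put $g=\nabla f(w)$ and $q=\nabla f(p)$. By (2) and Lemma B.1,
$$\|q\|\le\frac{\Lambda}{1-1/\sqrt2}\le4\Lambda.$$
Since $f$ is convex and $L$-smooth,
$$f(w)-f(p)\ge\langle q,w-p\rangle+\frac1{2L}\|g-q\|^2.$$
Lemma B.2 gives $\langle q,w-p\rangle\ge\langle q,w-z\rangle\ge\eta\langle q,g\rangle-\eta\sigma\|q\|$. Therefore
$$\begin{aligned}
2L\big(f(w)-f(p)\big)&\ge\|g\|^2-2(1-\eta L)\langle g,q\rangle+\|q\|^2-2\eta L\sigma\|q\|\\
&\ge\tfrac12\|g\|^2-\|q\|^2-2\eta L\sigma\|q\|.
\end{aligned}$$
Average over clients, use convexity, and sum over rounds:
$$\frac1T\sum_{t<T}\|\nabla f(w^t)\|^2\le\frac{4L\Delta}T+32\Lambda^2+16\eta L\Lambda\sigma.$$
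The smaller of this bound and that of Theorem 4.6 is at most $4\Delta/(\eta T)+32\Phi$.

**Lower bound.** Let $e$ be a unit vector whose layers all have norm $1/\sqrt J$, and let $e'\perp e$ be a unit vector. All clients have the same loss $f$.

*Case $\eta L\sigma<8\Lambda$.* Take
$$f=\tfrac L2\|\cdot\|^2,\qquad g=\min\{\sigma,\Lambda\}\,e,\qquad w^0=g/L,\qquad\tilde f_i^t=f-\langle g,\cdot\rangle.$$
Every center equals $w^0$. By (2) and strict convexity, $w^0$ is the unique local solution. So $w^0$ is a fixed point, and $\|\nabla f(w^0)\|^2=\min\{\sigma^2,\Lambda^2\}\ge\Phi/9$.

*Case $\eta L\sigma\ge8\Lambda$.* Put $\alpha=\Lambda/2$ and $\gamma=\sqrt{\eta L\Lambda\sigma}/4$. Let $Q$ be the triangle with vertices $\pm\alpha e$ and $\gamma e'$, and define
$$f(w)=\max_{g\in Q}\Big\{\langle g,w\rangle-\frac{\|g\|^2}{2L}\Big\}.$$
This function is convex and nonnegative. Its gradient is the Euclidean projection of $Lw$ onto $Q$, so it is $L$-smooth. At $w^0=\gamma e'/L$ the gradient is $\gamma e'$.

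Choose numbers $d_i$ with $\sum_id_i=0$ and $\eta\sigma/4\le|d_i|\le\eta\sigma/2$. Opposite pairs suffice, together with one triple proportional to $(2,-1,-1)$ when $N$ is odd. Set
$$\tilde f_i^t=f-\langle\gamma e'+(d_i/\eta)e,\ \cdot\,\rangle.$$
The squared gradient error is at most $\gamma^2+\sigma^2/4\le\sigma^2/128+\sigma^2/4\le\sigma^2$. The centers are $z_i=w^0+d_ie$.

Since $L|d_i|\ge\eta L\sigma/4\ge4\alpha$, we have
$$\alpha(L|d_i|-\alpha)\ge\tfrac3{32}\eta L\Lambda\sigma\ge\gamma^2.$$
Hence $q_i=\operatorname{sign}(d_i)\,\alpha e$ satisfies $\langle Lz_i-q_i,\ g-q_i\rangle\le0$ at all three vertices $g$ of $Q$, so $\nabla f(z_i)=q_i$. Each layer of $q_i$ has norm $\lambda/2<\lambda$, so by convexity $z_i$ is the unique local solution. The $z_i$ have mean $w^0$, which is therefore a fixed point. Finally,
$$\Phi\le\tfrac98\eta L\Lambda\sigma=18\gamma^2=18\|\nabla f(w^0)\|^2.\qquad∎$$

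## D Proofs for Section 5

*Proof of Proposition 5.1.* We have $\langle a_i,v\rangle=1/5$ and $\frac14\sum_ia_i=v/10$, so $\nabla f(sv)=sv/50$. For $s_*\in[0,s]$, use the auxiliary loss $f-\frac{s_*}{50}\langle v,\cdot\rangle$. Its gradient error is $\|\nabla f(s_*v)\|$, and it projects $sv$ to $z=s'v$, where
$$s'=s_*+(1-\eta/50)^K(s-s_*).$$

One layer of $a_i$ has norm $1$ and the other has norm $4/5$. Let $\hat a_i$ be $a_i$ with the shorter layer set to zero. By (2), a local solution has $|\langle a_i,p\rangle|\le\lambda$. So the shorter layer does not move, and $p=z-\alpha\hat a_i$ for some real $\alpha$. Minimizing $\frac12(s'/5-\alpha)^2+\lambda|\alpha|$ gives $\alpha=(s'/5-\lambda)_+$. Since $\frac14\sum_i\hat a_i=-\frac3{10}v$, the next iterate is $s^+v$ with
$$s^+=s'+\tfrac3{10}(s'/5-\lambda)_+.$$

For part 1, take $s_*=0$. Then $s'\ge0.98s$, so $s^+\ge1.06s'-0.3\lambda\ge1.02s$, and induction applies.

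For part 2, choose $s_*$ with $\|\nabla f(s_*v)\|=\sigma_d$. Whatever the parameters of a round, $s\ge s_*$ implies $s^+\ge s'\ge s_*$. ∎

*Proof of Proposition 5.2.* This is the usual Fejér argument. Assumption 4.2 gives $\nabla f_i(w^*)=0$ for all $i$. When $J=1$, condition (2) makes $z-p$ a nonnegative multiple of $\nabla f_i(p)$. By convexity $\langle z-p,\ p-w^*\rangle\ge0$, so $\|p-w^*\|\le\|z-w^*\|$.

Cocoercivity of $\nabla f$ gives
$$\|w-\eta\nabla f(w)-w^*\|^2\le\|w-w^*\|^2-\frac\eta L\|\nabla f(w)\|^2.$$
Further projection steps, local solutions and averaging do not increase the distance to $w^*$. Summing over rounds proves the claim. ∎

*Proof of Proposition 5.3.* Choose $\delta\in(0,1)$ with $1+\delta^2\le B^2$. Let $\beta(x)=(1-x^2)_+^2$ and
$$f_\pm(x)=x\beta(x)-(1\pm\delta)\beta(x-2)-(1\mp\delta)\beta(x+2).$$
These functions are bounded and $L_0$-smooth for some $L_0$. The supports of the three terms have disjoint interiors. At each point, the pair $(f_+',f_-')$ is therefore $f'$ times $(1,1)$ or $(1\pm\delta,1\mp\delta)$. This gives Assumptions 4.2 and 4.4.

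For $\eta\le1/L_0$, the map $x\mapsto x-\eta f'(x)$ is nondecreasing and fixes $\pm1$. So the forecast $z$ from $0$ lies in $[-1,1]$.

With regularization strength $\lambda_0$, any local solution $p$ of the first client satisfies $f_+(p)\le f_+(2)+3\lambda_0$. Outside $(3/2,5/2)$, the infimum of $f_+$ is strictly greater than $f_+(2)=-1-\delta$. So for small $\lambda_0$ the point $p$ lies in this interval, where $f_+$ is strictly convex. It is then the unique solution there of $f_+'(p)=-\lambda_0$, and does not depend on $z$.

Since $f_-(x)=f_+(-x)$ for $|x|\ge1$, the same argument shows that the second client returns $-p$. Thus $0$ is a fixed point, although $f'(0)=1$. Lemma A.1 gives the prescribed $L$ and $\lambda$. ∎
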